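# A Short Proof of State-Constraint Satisfaction for Adaptive Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the safety theorem for the closed-form adaptive control-barrier-function (CBF) controller of Gutierrez and Hoagg. The controller's slack term is quadratic in the barrier. During a violation, the reciprocal of the barrier would therefore have a derivative that is bounded above, yet it would have to start from $-\infty$. This observation and a sign check replace Nagumo's theorem and the comparison lemma. Under the original relative-degree assumptions, and with a continuous desired control, every closed-loop solution that starts in the higher-order safe set remains there. A maximal interval of existence and uniqueness exists if the desired control and barrier gradient are locally Lipschitz and the initial state is not a zero of the barrier interior to its zero-superlevel set. No such zero exists under the usual convention that the boundary is the zero set. Examples show that the provisos on the desired control and the initial state cannot be dropped.

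## I. Introduction

Many feedback systems must keep their state in a prescribed set while following a control designed for performance. Control barrier functions (CBFs) turn this requirement into a pointwise inequality on the control [1], [2], and higher-order constructions cover constraints with relative degree greater than one [3].

The CBF inequality involves the model, so it cannot be evaluated if parameters are unknown. Adaptive CBFs address this by estimating the parameters online (e.g., [4]–[6]). In [7], Gutierrez and Hoagg combine a sampled-data least-squares estimate, a computable error bound, and a closed-form control with a slack variable. Their main result [7, Theorem 2] states that the closed loop has a unique solution on a maximal interval and that this solution satisfies the state constraint. The paper develops the error bound through a Lyapunov-like analysis and leaves the rest of the proof to standard CBF techniques. The analogous proof is also omitted in [8].

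The closest written arguments that we know concern systems without uncertainty. For controls with a slack variable, [9] and [10, Theorem 3] rely on Nagumo's theorem for the highest-order barrier. The lower-order barriers are treated in [9, Proposition 9] by induction and a comparison lemma. Applying this route to [7] also requires a time-varying form of Nagumo's theorem, because the estimate changes with time.

This article presents a self-contained proof with two simplifications. First, invariance follows from examining one violation of one barrier. The argument uses only calculus, and it needs no tangent cones, comparison system, optimality conditions, or uniqueness of solutions. Second, the error bound follows from a one-line expansion of the least-squares normal equation. The only outside result used is the basic existence and uniqueness theorem for differential equations.

Several ingredients are not new. The controller, the error bound, and the identity (9) are from [7]. Lemma 1 is standard (e.g., [9, Proposition 7]), and the identity $\omega+\lambda_*q=\max\{0,\omega\}$ used below is [9, Proposition 10]. Invariance is deduced from an inequality outside the safe set in [11], using scalar comparison systems. Taking a reciprocal is the classical separation of variables for $\dot z=-Kz^2$, and reciprocal barriers are used inside the safe set in [2].

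The existence and uniqueness statement needs two provisos that [7] leaves unstated. We take the desired control to be locally Lipschitz, and we exclude initial states that are interior zeros of the barrier. Section VI shows that the statement can fail without them. Invariance needs neither. We also give an excitation condition under which the conservativeness of the constraint vanishes.

## II. Notation

The gradient of $w:\mathbb R^n\to\mathbb R$ is the row vector $w'$. We write $L_vw\triangleq w'v$, $L_f^0w\triangleq w$, and $L_f^{i+1}w\triangleq L_fL_f^iw$. As in [7], the Lie derivatives that appear are assumed to exist and be continuous. The symbols $\|\cdot\|$, $\operatorname{bd}$, $\lambda_{\min}$, and $\lambda_{\max}$ denote the Euclidean norm, the topological boundary, and the extreme eigenvalues.

We use the Picard–Lindelöf theorem in the following form [12, Chapter II].

**Fact 1.** Let $U\subseteq\mathbb R^n$ be open, and let $G:[a,b]\times U\to\mathbb R^n$ be continuous and locally Lipschitz in $x$, uniformly in $t$. For each $x(a)\in U$ and all sufficiently small $\varepsilon>0$, the equation $\dot x=G(t,x)$ has exactly one solution on $[a,a+\varepsilon)$. If $U=\mathbb R^n$, then this solution extends uniquely either to $[a,b]$ or to an interval $[a,c)$, where $c\le b$ and $\|x(t)\|\to\infty$ as $t\uparrow c$.

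## III. Problem Formulation

The plant is
$$
\dot x=f(x)+\phi(x)\theta_*+g(x)u,\qquad x(0)=x_0,\tag{1}
$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $f,\phi,g$ are locally Lipschitz. The unknown parameter $\theta_*$ lies in a known bounded set $\Theta\subset\mathbb R^p$. The state constraint is $\psi_0(x)\ge0$, where $\psi_0$ is continuously differentiable.

**Assumption 1.** For some integer $d\ge1$, the functions $L_gL_f^i\psi_0$ and $L_\phi L_f^i\psi_0$ vanish on $\mathbb R^n$ for $0\le i\le d-2$.

For $0\le i\le d-2$, let $\alpha_i:\mathbb R\to\mathbb R$ be strictly increasing and of class $C^{d-1-i}$, with $\alpha_i(0)=0$. Define
$$
\psi_{i+1}\triangleq L_f\psi_i+\alpha_i(\psi_i).\tag{2}
$$
Let $C_i\triangleq\{x:\psi_i(x)\ge0\}$ and $\bar C\triangleq C_0\cap\dots\cap C_{d-1}$. We abbreviate $h\triangleq\psi_{d-1}$.

**Assumption 2.** The function $L_gL_f^{d-1}\psi_0$ has no zero on $\operatorname{bd}C_{d-1}$.

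The set of *interior zeros* is
$$
Z\triangleq\{x:h(x)=0\}\setminus\operatorname{bd}C_{d-1}.
$$
The CBF literature usually identifies the boundary with the zero set (e.g., [2], [10]), in which case $Z$ is empty. We allow $Z$ to be nonempty so that both readings of Assumption 2 are covered.

The next result transfers Assumption 1 to the functions (2).

**Lemma 1.** Under Assumption 1, $L_g\psi_i=0$ and $L_\phi\psi_i=0$ for $0\le i\le d-2$, and $L_gh=L_gL_f^{d-1}\psi_0$.

*Proof.* Let $w_j\triangleq L_f^j\psi_0$. For $0\le i\le d-1$, we have $\psi_i=w_i+F_i(w_0,\dots,w_{i-1})$ with $F_i$ of class $C^{d-i}$. Indeed, $F_0=0$, and (2) gives
$$
F_{i+1}=\sum_{j<i}\frac{\partial F_i}{\partial w_j}\,w_{j+1}+\alpha_i(w_i+F_i).
$$
Since $L_g$ and $L_\phi$ annihilate $w_0,\dots,w_{d-2}$, the chain rule yields $L_g\psi_i=L_gw_i$ and $L_\phi\psi_i=L_\phi w_i$. $\square$

## IV. Parameter Estimation

This section recalls the estimator of [7] and proves its error bound. Let $0=t_0<t_1<\cdots$ and $t_\infty\triangleq\sup_kt_k$. Define
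$$
\Phi_k\triangleq\int_{t_k}^{t_{k+1}}\phi(x)\,\mathrm dt,\qquad
y_k\triangleq x(t_{k+1})-x(t_k)-\int_{t_k}^{t_{k+1}}\big(f(x)+g(x)u\big)\,\mathrm dt,
$$
with $\Phi_k=0$ and $y_k=0$ for $k<0$. Fix an integer $k_{\rm n}\ge0$ and weights $\sigma_k>0$. In this section, all sums are over $k-k_{\rm n}\le i\le k$. Define
$$
\Omega_k\triangleq\sum\Phi_i^{\rm T}\Phi_i,\qquad
P_k\triangleq(\sigma_kI+\Omega_k)^{-1},\qquad
r_k\triangleq\sum\Phi_i^{\rm T}(\Phi_i\theta_k-y_i).
$$
Starting from $\theta_0\in\mathbb R^p$ and $\nu_0\ge\sup_{\bar\theta\in\Theta}\|\theta_0-\bar\theta\|$, the updates are
$$
\theta_{k+1}\triangleq P_k\Big(\sum\Phi_i^{\rm T}y_i+\sigma_k\theta_k\Big),\tag{3}
$$
$$
\tau_k\triangleq\frac2{\sigma_k}\Big(r_k^{\rm T}P_kr_k-\sum\|\Phi_i\theta_k-y_i\|^2\Big)+\|P_kr_k\|^2,\tag{4}
$$
$$
\nu_{k+1}\triangleq\min\Big\{\sigma_k\lambda_{\max}(P_k)\,\nu_k,\ \sqrt{\nu_k^2+\tau_k}\Big\}.\tag{5}
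$$

Let $\xi:[0,1]\to[0,1]$ be continuous and nondecreasing, with $\xi(0)=0$ and $\xi(1)=1$. Set $(\theta_{-1},\nu_{-1})\triangleq(\theta_0,\nu_0)$. For $t\in[t_k,t_{k+1})$, define
$$
\big(\theta(t),\nu(t)\big)\triangleq\xi\,(\theta_k,\nu_k)+(1-\xi)\,(\theta_{k-1},\nu_{k-1}),\tag{6}
$$
where $\xi$ is evaluated at $(t-t_k)/(t_{k+1}-t_k)$. The functions $\theta$ and $\nu$ are continuous, and their values on $[t_k,t_{k+1}]$ depend only on the trajectory up to time $t_k$.

The next result is the only property of the estimates that safety requires.

**Proposition 1.** Along every trajectory of (1), the update (5) is well defined, and
$$
\|\theta(t)-\theta_*\|\le\nu(t).\tag{7}
$$

*Proof.* Fix $k$, and omit it from $\sigma,\Omega,P,r$. Let $e\triangleq\theta_k-\theta_*$, $e_+\triangleq\theta_{k+1}-\theta_*$, and $s\triangleq e-e_+$. Integrating (1) gives $y_i=\Phi_i\theta_*$. Thus, $r=\Omega e$, the sum in (4) equals $e^{\rm T}\Omega e$, and (3) becomes the normal equation $(\sigma I+\Omega)e_+=\sigma e$. Three rearrangements of this equation are
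$$
e_+=\sigma Pe,\qquad Pr=s,\qquad \Omega e_+=\sigma s.\tag{8}
$$
Substituting the last two into (4) yields
$$
\tau_k=-\tfrac2\sigma e^{\rm T}\Omega e_++\|s\|^2=-2e^{\rm T}s+\|s\|^2=\|e_+\|^2-\|e\|^2.\tag{9}
$$
If $\nu_k\ge\|e\|$, then (8) and (9) show that both entries of the minimum in (5) are real and at least $\|e_+\|$. Since $\nu_0\ge\|\theta_0-\theta_*\|$, induction gives $\nu_k\ge\|\theta_k-\theta_*\|$ for all $k$. This inequality is preserved by the convex combination (6). $\square$

## V. Safe and Optimal Control

Let the desired control $u_{\rm d}:\mathbb R^n\times\mathbb R^p\to\mathbb R^m$ be continuous. Let $H(x,\theta)\in\mathbb R^{m\times m}$ be positive definite and locally Lipschitz, and let $\beta>0$. Let $\alpha_{d-1}:\mathbb R\to\mathbb R$ be locally Lipschitz and nondecreasing, with $\alpha_{d-1}(0)=0$. The constraint function of [7] is
$$
\psi(x,\theta,\nu,\hat u,\hat\delta)\triangleq L_fh+L_gh\,\hat u+L_\phi h\,\theta-\|L_\phi h\|\nu+\alpha_{d-1}(h)+\hat\delta h.
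$$
Define
$$
\omega\triangleq\psi(x,\theta,\nu,u_{\rm d},0),\qquad q\triangleq L_gh\,H^{-1}(L_gh)^{\rm T}+\beta^{-1}h^2.
$$
The control is
$$
u_*\triangleq u_{\rm d}+\lambda_*H^{-1}(L_gh)^{\rm T},\qquad
\lambda_*\triangleq\begin{cases}-\omega/q,&\omega<0,\\0,&\omega\ge0.\end{cases}\tag{10}
$$
In [7], this formula arises from minimizing a quadratic cost subject to $\psi\ge0$. We use only the formula.

Lemma 1 and Assumption 2 imply that
$$
q>0\quad\text{for all }x\notin Z.\tag{11}
$$
At $x\in Z$, the function $h$ has a local minimum equal to zero, so $h'=0$ and $\omega=0$. Thus, (10) is defined everywhere.

A *solution* on $[0,T)$, where $0<T\le t_\infty$, is a locally absolutely continuous function $x$ that satisfies (1) almost everywhere with $u=u_*(x,\theta,\nu)$, where $\theta$ and $\nu$ are generated from $x$ by (3)–(6). Relations involving time derivatives are understood almost everywhere.

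The following result is [7, Theorem 2], with the provisos made explicit in (a) and with (b) extended to all solutions.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, and let $x_0\in\bar C$. Then:

(a) If $h'$ and $u_{\rm d}$ are locally Lipschitz and $x_0\notin Z$, then there is a largest $t_{\rm m}\in(0,\infty]$ such that exactly one solution exists on $[0,t_{\rm m})$.

(b) Every solution satisfies $x(t)\in\bar C$ throughout its interval of definition. In particular, the solution in (a) does so on $[0,t_{\rm m})$.

(c) If $t_{\rm m}=\infty$ in (a), then $x(t)\in\bar C$ for all $t\ge0$.

*Proof.* To prove (a), note that $(\theta,\nu)=(\theta_0,\nu_0)$ on $[0,t_1]$. By (11), $\lambda_*=\max\{0,-\omega\}/q$ near $x_0$, so the closed-loop vector field is locally Lipschitz there. Fact 1 gives $T>0$ such that exactly one solution exists on $[0,T)$. Let $t_{\rm m}$ be the supremum of all such $T$. The corresponding solutions are restrictions of one another, and their union is the only solution on $[0,t_{\rm m})$, which confirms (a).

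To prove (b), let $x$ be a solution, and define $z_i(t)\triangleq\psi_i(x(t))$. Assume for contradiction that some $z_i$ takes a negative value, and let $i$ be the largest such index. Choose $b$ with $z_i(b)<0$. Since $z_i(0)\ge0$, the function $z\triangleq z_i$ has a last zero $a$ in $[0,b)$. On $(a,b]$, we have $z<0$ and thus $\alpha_i(z)\le0$.

First, suppose that $i<d-1$. Lemma 1, (2), and the choice of $i$ give $\dot z=z_{i+1}-\alpha_i(z)\ge0$ on $(a,b]$. Hence, $z(b)\ge z(a)=0$, which is a contradiction.

Next, suppose that $i=d-1$. The point $x(a)$ belongs to $C_{d-1}$ and is a limit of points outside it, so $x(a)\in\operatorname{bd}C_{d-1}$. Thus, (11) gives $q>0$ on all of $[a,b]$. It follows that $\lambda_*$ is continuous on $[a,b]$, so $\lambda_*\le\beta K$ there for some $K\ge0$. By (7), $L_\phi h\,\theta_*\ge L_\phi h\,\theta-\|L_\phi h\|\nu$. Therefore, on $(a,b]$,
$$
\begin{aligned}
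\dot z&=L_fh+L_\phi h\,\theta_*+L_gh\,u_{\rm d}+\lambda_*\big(q-\beta^{-1}z^2\big)\\
&\ge(\omega+\lambda_*q)-\alpha_{d-1}(z)-\beta^{-1}\lambda_*z^2\\
&\ge-Kz^2,
\end{aligned}
$$
where the last step uses $\omega+\lambda_*q=\max\{0,\omega\}\ge0$. Hence, $\frac{\mathrm d}{\mathrm dt}(1/z)\le K$, and integrating over $[t,b]$ gives
$$
\frac1{z(t)}\ge\frac1{z(b)}-K(b-a),\qquad t\in(a,b].
$$
However, $1/z(t)\to-\infty$ as $t\downarrow a$. This contradiction confirms (b), and (c) is a special case. $\square$

**Remark 1.** Under the hypotheses of (a), if $Z$ is empty, then $t_{\rm m}$ is the usual escape time. Indeed, once $x$ is known on $[0,t_k]$, Proposition 1 and (6) provide continuous $\theta$ and $\nu$ on $[t_k,t_{k+1}]$. By (11), Fact 1 applies on that interval with $U=\mathbb R^n$. Induction on $k$ shows that every solution is a restriction of the one in (a), and that either $t_{\rm m}=t_\infty$ or $\|x(t)\|\to\infty$ as $t\uparrow t_{\rm m}$.

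The next result, which is not needed for Theorem 1, compares $\psi$ with the ideal constraint function $\psi_*(x,\hat u,\hat\delta)\triangleq\psi(x,\theta_*,0,\hat u,\hat\delta)$.

**Proposition 2.** Along every solution, $\nu$ is nonincreasing, and for all $(\hat x,\hat u,\hat\delta)$,
$$
0\le\psi_*(\hat x,\hat u,\hat\delta)-\psi(\hat x,\theta(t),\nu(t),\hat u,\hat\delta)\le2\|L_\phi h(\hat x)\|\,\nu(t).\tag{12}
$$
If the solution exists on $[0,t_\infty)$ and $\sum_{k=0}^\infty\lambda_{\min}(\Omega_k)/\sigma_k=\infty$, then $\nu(t)\to0$ and $\theta(t)\to\theta_*$ as $t\uparrow t_\infty$.

*Proof.* The difference in (12) equals $L_\phi h\,(\theta_*-\theta)+\|L_\phi h\|\nu$, so (12) follows from (7). Let $\mu_k\triangleq\lambda_{\min}(\Omega_k)/\sigma_k\ge0$. Then, (5) gives $\nu_{k+1}\le\nu_k/(1+\mu_k)$. Thus, $\nu_k$ is nonincreasing and $\nu_k\le\nu_0/(1+\mu_0+\dots+\mu_{k-1})$. The remaining claims follow from (6) and (7). $\square$

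In particular, the series diverges under persistency of excitation with bounded weights, that is, if $\liminf_k\lambda_{\min}(\Omega_k)>0$ and $\sup_k\sigma_k<\infty$.

## VI. Scalar Integrator

This section illustrates the hypotheses using $\dot x=\theta_*+u$ with $x_0=0$. Let $d=1$, $H=\beta=1$, $\alpha_0(s)=s$, $\Theta=[-1,1]$, $\theta_0=0$, $\nu_0=1$, $t_k=k$, and $k_{\rm n}=0$. Assumptions 1 and 2 hold in each example.

**Example 1** (desired control). Let $\psi_0\equiv1$, $\theta_*=0$, and $u_{\rm d}=\sqrt{|x|}$. Then $\omega=1$, so the closed loop is $\dot x=\sqrt{|x|}$. Both $x=0$ and $x=t^2/4$ are solutions. Thus, continuity of $u_{\rm d}$ is not sufficient for Theorem 1(a). $\triangle$

**Example 2** (interior zero). Let $\psi_0=x^2$, $\theta_*=\frac12$, and $u_{\rm d}=0$. Then $C_0=\mathbb R$ has empty boundary, and $Z=\{0\}$. For $t<1$, we have $\omega=x^2-2|x|$ and $q=4x^2+x^4$. Hence, for $|x|<2$,
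$$
\dot x=\frac12+\operatorname{sgn}(x)\,\frac{4-2|x|}{4+x^2},
$$
where $\operatorname{sgn}0=0$. The right-hand side tends to $\frac32$ as $x\downarrow0$ and to $-\frac12$ as $x\uparrow0$. One solution therefore leaves the origin in each direction, and local uniqueness fails.

Requiring the equation to hold at every $t$ does not help. In that case, $\dot x(0)=\frac12$ forces $x(t)>0$ for small $t>0$, and the mean value theorem then gives $\dot x(0)=\frac32$, so there is no solution. Thus, the condition $x_0\notin Z$ cannot be dropped from Theorem 1(a). $\triangle$

**Example 3** (excitation). Let $\psi_0=x$, $\theta_*=\frac12$, $u_{\rm d}=0$, and $\sigma_k=(k+1)(k+3)$. The control $u_*=\max\{0,\nu-\theta-x\}/(1+x^2)$ is bounded, so Remark 1 gives $t_{\rm m}=\infty$. Each $\Omega_k=1$ has full rank, but (8) yields
$$
\theta_*-\theta_k=\frac12\prod_{j=0}^{k-1}\frac{(j+1)(j+3)}{(j+2)^2}=\frac{k+2}{4(k+1)}>\frac14.
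$$
By (6) and (7), $\psi_*-\psi=\theta_*-\theta+\nu>\frac12$ for all $t$. Thus, the full-rank hypothesis in [7, Propositions 2(c), 3(d), and 4(c)] does not by itself give convergence, and Proposition 2 supplies a sufficient replacement. State-constraint satisfaction is unaffected, because Theorem 1 requires no excitation. $\triangle$
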